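# Mining Distance-based Outliers in Any Metric Space: The Price of Dropping the Third Scan

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a randomly ordered file of $n$ objects, an *outlier* is an object with fewer than $k$ objects within distance $r$. Call an object *sparse* if it has fewer than $k$ objects within distance $r/2$. The analysis of Tao, Xiao, and Zhou shows that, with at most $z$ sparse objects, three scans find all outliers while holding $O((n/k+z)\log n)$ objects in expectation. On experimental evidence, they also report that two scans are enough.

This paper proves that the third scan cannot be dropped. For $\log^2 n\le k\le \varepsilon n/2$ with $k$ dividing $n+1$, we construct a metric space and datasets with only $k-1$ sparse objects on which every two-scan algorithm with vanishing error probability must store a $1/3-\varepsilon$ fraction of the database. The bound counts temporary files and allows arbitrary compression. The constant $1/3$ is exact, and is attained by a nested loop that ignores density.

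We also identify where two scans do help. If $z<k$, they need $O(z+nk(k-z)^{-2}\log n)$ objects in any metric space. If $z\ge k$ and the data lie in the plane, they need $O((n/k+\sqrt{nz})\log n)$ objects. For $k$ at most a small fraction of $n$, we match both bounds up to logarithmic factors: the first when $\sqrt k\le k-z\le\min\{ck,\sqrt n\}$ for a constant $c$, and the second when $k\ge n^{1/3}$.

**Keywords:** Outlier, Metric Data, Lower Bound, Random Order

## 1. INTRODUCTION

When a database exceeds the memory, the cost of mining it is governed by the number of scans. For the distance-based outliers of Knorr and Ng [10], the natural plan has two: one scan collects suspicious objects, and another verifies them. Several well-known algorithms follow this plan [2, 14, 15].

Tao, Xiao, and Zhou [14] give a memory guarantee that holds in every metric space, but it takes three scans. The first measures the density around some sampled objects, the second collects the objects that these densities fail to clear, and the third verifies them. Their algorithm SNIF merges the first two scans by guessing early which objects will be cleared, and it needs at most two scans in their experiments.

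Can some algorithm always achieve this merger with comparable memory? We show that none can. On certain datasets where three scans need about $\sqrt n$ objects, two scans need about $n/3$, which is enough to compare every pair of objects by brute force.

### 1.1 Problem Formulation

Let $R$ be a set of $n$ objects, each consisting of a distinct ID and a point of a metric space. Several objects may share a point. We write $B(o,x)$ for the set of objects of $R$ within distance $x$ of $o$, including $o$.

DEFINITION 1. *An object $o$ is an **outlier** if $|B(o,r)|<k$. It is **sparse** if $|B(o,r/2)|<k$, and **dense** otherwise.*

An algorithm knows the metric space, $n$, $k$, $r$, and an upper bound $z$ on the number of sparse objects. As in [14], $R$ is stored in uniformly random order. Each scan reads the file forward in that same order. The algorithm writes IDs to a write-only output at any time, and it *errs* unless it reports exactly the outliers. Probabilities are over the order and the algorithm's coins.

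Our upper bounds use only distances between objects in memory. They are stated in objects, each with $O(\log n)$ bits of counters. Our lower bounds cover every algorithm that retains at most $S$ bits between consecutive objects, *including any temporary file*. Computation, random bits, and knowledge of the current file position are free. Logarithms are binary unless written $\ln$.

### 1.2 Contributions and Paper Organization

Our main result (Theorem 1) gives the exact worst-case price of two scans. For each $\varepsilon>0$ and the values of $k$ stated in the abstract, storing a $1/3-\varepsilon$ fraction of the database forces an error probability bounded away from zero, even when $z=k-1$. A $1/3+\varepsilon$ fraction suffices for every dataset in the same metric space.

Second, we give two-scan algorithms for $z<k$ (Theorem 2) and for doubling metrics (Theorem 3). We complement them with Euclidean lower bounds that hold for error probability $1/3$ (Theorem 4). The table shows the resulting worst-case memory for $k\approx\sqrt n$. Tildes hide logarithmic factors.

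| Sparse objects | Space | Two scans | Three scans [14] |
|---|---|---|---|
| $z\le k/2$ | any metric | $\tilde O(n^{1/2})$ | $\tilde O(n^{1/2})$ |
| $z=k-n^x$, fixed $\frac14\le x<\frac12$ | any metric | $\tilde\Theta(n^{3/2-2x})$ | $\tilde O(n^{1/2})$ |
| $z=k-1$ | that of Theorem 1 | $(\frac13\pm\varepsilon)n$ | $\tilde O(n^{1/2})$ |
| $z=k$ | the plane | $\tilde\Theta(n^{3/4})$ | $\tilde O(n^{1/2})$ |

Section 2 sets out two baselines. Section 3 proves the main theorem. Section 4 presents the algorithms, and Section 5 the Euclidean lower bounds. Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2. TWO BASELINES

The three-scan method rests on the following fact, which is essentially Lemma 1 of [14].

LEMMA 1. *If $o$ is an outlier, every object in $B(o,r/2)$ is sparse.*

PROOF. If $o'\in B(o,r/2)$, then $B(o',r/2)\subseteq B(o,r)$. □

The method uses the first $s$ objects as *centroids*. By Corollary 1 of [14], the expected number of objects it holds is at most

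$$s+\sum_{o\in R}\Big(1-\frac{|B(o,r/2)|}{n}\Big)^s+(k-1)\,s\,\frac zn. \tag{1}$$

For $s=\lceil (n/k)\ln n\rceil$, the sum is at most $z+1$ and the last term is at most $z(1+\ln n)$. Hence Formula 1 is $O((n/k+z)\log n)$.

The second baseline is a block nested loop with a suitable schedule.

LEMMA 2. *Two scans find all outliers of any dataset, in any order, using $\lceil n/3\rceil+1$ objects and $n$ counters of $\lceil\log(k+1)\rceil$ bits.*

PROOF. Cut the file into thirds. In the first scan, load the first third and compare it with itself and with the second third. Then replace it by the last third, and compare that with itself. In the second scan, compare the last third with the first. Then replace it by the second third, and compare that with itself and with the last.

Every pair is examined once. Keep a neighbor counter, capped at $k$, for each file position. Each counter is final during the last stay of its object in memory, so the object can be reported then. □

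**Standard tools.** Let $\xi$ have mean $\mu$ and be either hypergeometric or a sum of independent variables in $[0,1]$. For $x>0$ and $\mu'\ge\mu$, we use the Chernoff bounds (see [9] for the hypergeometric case)

$$\Pr[\xi\le\mu-x]\le e^{-x^2/(2\mu)},\qquad \Pr[\xi\ge\mu'+x]\le e^{-x^2/(2\mu'+2x/3)}.\tag{2}$$

We write $H$ for entropy, $I$ for mutual information, and TV for total variation distance. Two further facts are standard [7]. If $\xi_1,\xi_2,\dots$ are independent, then $\sum_i I(\xi_i;M)\le I(\xi_1,\xi_2,\dots;M)$. By Pinsker's inequality, the expected TV between the law of $\xi$ given $M$ and the law of $\xi$ is at most $\sqrt{I(\xi;M)/2}$.

## 3. PITFALLS OF TWO SCANS

Imagine many clusters of $k$ objects, one of which is missing an object. Only this *short* cluster can contain outliers, and it cannot be recognized until late in the first scan. Consider one of its objects that lies near the end of the file. Either the algorithm remembers this object before knowing that it matters, or it must carry the earlier objects to it. The first option requires remembering about $n/3$ objects at once. The second requires carrying about $2n/3$ objects over two scans. This section shows that no encoding avoids the dilemma.

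### 3.1 The Hard Datasets

Fix $\varepsilon\in(0,1/4)$ and let $\eta=\varepsilon/2$. Throughout the section, $n$ is sufficiently large, $k$ divides $n+1$, and $\log^2n\le k\le\eta n$. Set

$$w=\lceil(10/\eta)\log n\rceil,\qquad U=\{0,1\}^w,\qquad K=n^2,\qquad p=\eta/(16n).$$

The elements of $U$ are *labels*. Note that $|U|^{\eta/2}\ge n^5$. For a graph on $U$, let $\Gamma(v)$ be the set of labels adjacent to $v$.

LEMMA 3. *There is an undirected graph on $U$, with loops allowed, such that:*

*(i) two independent uniform labels are adjacent with probability at most $2p$;*

*(ii) if $\mu$ is a nonzero measure on $U$ with $\mu(u)\le\mu(U)/K$ for all $u$, then fewer than $K$ labels $v$ satisfy $\mu(\Gamma(v))<p\,\mu(U)/2$.*

PROOF. Include each edge and loop independently with probability $p$. By Markov's inequality, (i) holds with probability at least $1/2$.

For sets $A,A'$ of size $K$, the number of adjacent pairs in $A\times A'$ is a sum of independent variables in $[0,2]$ with mean $pK^2$. It is below $pK^2/2$ with probability at most $e^{-pK^2/16}$. There are at most $2^{2Kw}$ pairs of sets, and $w=o(pK)$. So some graph satisfies (i) and has at least $pK^2/2$ adjacent pairs in every such $A\times A'$.

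The distribution $\mu/\mu(U)$ in (ii) is a mixture of uniform distributions on sets of size $K$. Hence $\sum_{v\in A'}\mu(\Gamma(v))\ge Kp\,\mu(U)/2$ for every $A'$ of size $K$, which gives (ii). □

A point of our space is a pair consisting of one of $(n+1)/k$ *clusters* and a label. Two distinct points have distance

- 1 if they are in the same cluster;
- 2 if they are in different clusters and their labels are adjacent;
- 3 otherwise.

This is a metric, since a triangle with two sides of length 1 lies within one cluster. We set $r=2$. An object, including its ID, occupies $W=w+2\lceil\log n\rceil\le(1+\eta)w$ bits.

To generate a file, create $k$ objects per cluster with independent uniform labels. Arrange these $n+1$ objects uniformly at random and delete the last one. Assign the IDs $1,\dots,n$ at random. Given the resulting dataset, its order is uniform.

The sparse objects are exactly the $k-1$ objects of the short cluster. Call one of them *covered* if some object of another cluster has an adjacent label. It is an outlier if and only if it is not covered.

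### 3.2 What the First Scan Forgets

Consider a two-scan algorithm with $S\le(1/3-\varepsilon)nW$. Then $S\le(1/3-\eta)nw$. We fix its coins and the ID at each file position, which are independent of everything else. It suffices to bound the error for every such choice.

Divide the file into consecutive parts $F_1,F_2,F_3$, where

$$|F_1|=\lfloor 2n/3\rfloor,\qquad |F_2|=\lfloor(1/3-\eta/2)n\rfloor.$$

Thus $S\le(1-\eta)|F_2|w$ and $|F_2|\ge n/5$.

Let $\sigma$ be the sequence of clusters along $F_1$ and $F_2$. Call $\sigma$ *typical* if it omits at least $\eta k/4$ of the $k$ original objects of every cluster. The expected number omitted is at least $\eta k/2$. Since $k\ge\log^2n$, Formula 2 shows that $\sigma$ is typical with probability $1-o(1)$. Given a typical $\sigma$, the deleted object is uniform among the omitted ones, so

$$\Pr[\text{a given cluster is short}\mid\sigma]\ge\eta k/(4n).\tag{3}$$

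Fix a typical $\sigma$. Let $X$ and $Y$ be the label sequences of $F_1$ and $F_2$, and let $Z$ be the contents of $F_3$. These three variables are independent, and $X$ and $Y$ are uniform. Define three memory states:

- $M_1$, after $F_1$ in the first scan, is a function of $X$.
- $M_2$, after $F_2$ in the first scan, is a function of $(M_1,Y)$.
- $M_3$, after $F_1$ in the second scan, is a function of $(X,M_2,Z)$.

For a position $\tau\in F_2$, say that $Y_\tau$ is *hidden* if its actual value has probability at most $2^{-\eta w/2}$ given $(M_1,M_2)$. Call $\tau$ *good* if $Y_\tau$ is hidden with probability at least $\eta/4$.

LEMMA 4. *At least $\eta|F_2|/5$ positions are good.*

PROOF. Since $Y$ is independent of $M_1$,

$$\sum_\tau H(Y_\tau\mid M_1,M_2)\ge H(Y\mid M_1,M_2)\ge|F_2|w-S\ge\eta|F_2|w.$$

Let $h_\tau$ be the probability that $Y_\tau$ is hidden. Values that are not hidden contribute at most $\eta w/2$ to $H(Y_\tau\mid M_1,M_2)$. By concavity, hidden values contribute at most $h_\tau\log(|U|/h_\tau)\le h_\tau w+1$. So the average of $h_\tau$ is at least $\eta/2-1/w$. The fraction of good positions is therefore at least $\eta/4-1/w\ge\eta/5$. □

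### 3.3 What the Second Scan Cannot Repair

Fix $\tau\in F_2$. Let the bit $\beta$ tell whether the algorithm reports the object at $\tau$ while reading $F_1$, in either scan. This bit is a function of $(X,M_2,Z)$. Define the *transcript* $T=(Z,M_1,M_2,M_3,\beta)$.

LEMMA 5. *Given $T$, the variables $X$ and $Y$ are independent. The law of $X$ is its original law restricted to a set $\mathcal X_T$, and the law of $Y$ is its law given $(M_1,M_2)$. Whether $\tau$ is reported is a function of $(T,Y)$.*

PROOF. Once the values in $T$ are specified, the equations for $M_1,M_3,\beta$ constrain only $X$, and the equation for $M_2$ constrains only $Y$. This gives the first two claims. The execution on $F_2$ and $F_3$ in both scans is determined by $(M_1,M_3,Y,Z)$, and $\beta$ accounts for $F_1$. □

The next lemma is the heart of the proof. A correct algorithm must often report objects whose labels are hidden, and we show that it cannot do so safely.

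LEMMA 6. *Let $\tau$ be good. Conditioned on $\tau$ belonging to the short cluster, the algorithm misclassifies $\tau$ with probability at least $\delta_0=\eta^4/2^{19}$.*

PROOF. The conditioning affects only the clusters in $Z$. All labels remain independent and uniform, and Lemma 5 still applies.

By Lemma 3(i), $\tau$ is covered with probability at most $2pn=\eta/8$. Hence it is an outlier with a hidden label with probability at least $\eta/8$. If it is an unreported outlier with probability at least $\eta/16$, we are done. Otherwise, the measure

$$\mu_T(y)=\Pr[\,Y_\tau=y,\ Y_\tau\text{ is hidden},\ \tau\text{ is reported}\mid T\,]$$

has $\mathbb E\,\mu_T(U)\ge\eta/16$. So $\mu_T(U)\ge\eta/32$ with probability at least $\eta/32$.

For fixed $(Y,Z)$, the transcript is determined by $(M_1,M_3,\beta)$. The sets $\mathcal X_T$ therefore partition the values of $X$ into at most $2^{2S+1}$ classes. Except with probability $\eta/64$, the class containing $X$ has density at least $(\eta/128)2^{-2S}$. Thus, with probability at least $\eta/64$,

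$$\mu_T(U)\ge\eta/32\quad\text{and}\quad|\mathcal X_T|\ge(\eta/128)\,2^{-2S}\,|U|^{|F_1|}.\tag{4}$$

Fix such a $T$. By Lemma 5 and the definition of hidden, $\mu_T(y)\le n^{-5}$ for every $y$.

Reveal one at a time the labels $x_1,\dots,x_m$ of the objects of $F_1$ outside the cluster of $\tau$. Here $m\ge(2/3-\eta)n-1$. Let $\mu_j$ be $\mu_T$ restricted to the labels adjacent to none of $x_1,\dots,x_j$. Call step $j$ *wasted* if

$$\mu_{j-1}(U)\ge\mu_T(U)/2\quad\text{and}\quad\mu_{j-1}(\Gamma(x_j))<p\,\mu_{j-1}(U)/2.$$

When the first condition holds, $\mu_{j-1}(U)/K\ge\eta/(64n^2)\ge n^{-5}$, so Lemma 3(ii) applies to $\mu_{j-1}$. For a *uniform* $X$, each step is therefore wasted with probability at most $K/|U|$, whatever happened before.

Let $E$ be the event that fewer than $\eta n/2$ steps are not wasted. For a uniform $X$, a union bound over the set of wasted steps gives

$$\Pr[E]\le2^n\,(K/|U|)^{(2/3-3\eta/2)n-1}.$$

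Given $T$, the variable $X$ is instead uniform on $\mathcal X_T$. By Formula 4 and $2^{2S}\le|U|^{(2/3-2\eta)n}$,

$$\Pr[E\mid T]\le\frac{128}{\eta}\,|U|\,\big(2K|U|^{-\eta/2}\big)^n\le\frac{128}\eta\,|U|\,(2/n^3)^n\le\frac12 .$$

Suppose $E$ does not occur. Either half of the mass of $\mu_T$ has been removed by the end, or each step that is not wasted removes at least $p\,\mu_T(U)/4$. In both cases, the labels adjacent to some $x_j$ have mass at least

$$\frac{\eta n}{2}\cdot\frac p4\cdot\mu_T(U)=\frac{\eta^2}{128}\,\mu_T(U).$$

Since $X$ and $Y$ are independent given $T$, the object at $\tau$ is both reported and covered with conditional probability at least $\frac12\cdot\frac{\eta^2}{128}\cdot\frac{\eta}{32}$. Multiplying by $\eta/64$ gives $\delta_0$. □

THEOREM 1. *For every $\varepsilon\in(0,1/4)$, there is a $\delta>0$ with the following property. Let $n$ be sufficiently large, and let $k$ be a divisor of $n+1$ with $\log^2n\le k\le\varepsilon n/2$. There are a finite metric space, whose objects occupy $W=O_\varepsilon(\log n)$ bits, and a radius $r$ such that:*

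*(a) every two-scan algorithm with at most $(1/3-\varepsilon)nW$ bits errs with probability at least $\delta$ on some dataset with $k-1$ sparse objects;*

*(b) a deterministic two-scan algorithm with $(1/3+\varepsilon)nW$ bits is correct on every dataset.*

PROOF. Fix a typical $\sigma$. The number of misclassified objects in the short cluster is at most $k$, and is zero unless the algorithm errs. By Formula 3 and Lemmas 4 and 6,

$$\Pr[\text{error}\mid\sigma]\ge\frac1k\cdot\frac{\eta|F_2|}5\cdot\frac{\eta k}{4n}\cdot\delta_0\ge\frac{\eta^2\delta_0}{100}.$$

So the error probability on our random dataset is at least $\delta=\eta^2\delta_0/200$, and some fixed dataset does as badly. Part (b) follows from Lemma 2, because $\lceil\log(k+1)\rceil\le\eta W$. □

### 3.4 Consequences for Typical Parameters

On the hard datasets, the first $s=\lceil 2n\ln n/(k-1)\rceil$ objects meet every cluster with probability at least $1-1/n$. The three-scan method then holds only the centroids and the short cluster.

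The experiments of [14] use by default $k=0.05\%\cdot n$ and a memory of 10% of the database. Take $n+1=2000k$ and $\varepsilon=0.002$. As $n$ grows, **three scans need 0.05% of the database plus $O(\log n)$ objects, whereas two scans need more than 33%**. The outliers make up at most 0.05% of the data, which is within the range studied there.

Theorem 1 also applies to algorithms that never err but may take extra scans or spill to disk, since such an algorithm can be cut off when it does so. With probability at least $\delta$, SNIF must therefore make a third scan or hold about a third of the database in its memory and verification file. This is a worst-case statement, and it is consistent with the experiments of [14].

## 4. WHEN TWO SCANS HELP

The hard datasets have $z$ very close to $k$, and their metric has high dimension. We now show that relaxing either feature helps.

Both algorithms keep the first $s$ objects as centroids, and simply store the file if $s\ge n$. Let $\rho=s/n$. For a set $A\subseteq R$, let $\mathrm{est}(A)$ be the number of centroids in $A$ divided by $\rho$. For a fixed $A$, this number of centroids is hypergeometric with mean $\rho|A|$. The centroids themselves are processed like other objects once all of them are loaded. An algorithm that exceeds its stated memory aborts.

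### 4.1 Fewer Than $k$ Sparse Objects

By Lemma 1, an outlier has at most $z$ objects within $r/2$, while a dense object has at least $k$. If $z<k$, sampling can detect this gap.

THEOREM 2. *In any metric space, if $z<k$, two scans find all outliers with probability at least $1-2/n$ while holding $O(z+nk(k-z)^{-2}\log n)$ objects.*

PROOF. Let $\Delta=k-z$ and $s=\lceil16nk\Delta^{-2}\ln n\rceil$. In the first scan, retain $o$ if $\mathrm{est}(B(o,r/2))<k-\Delta/2$. In the second scan, count the neighbors of the retained objects exactly.

Consider the events that the set of all sparse objects has estimate below $k-\Delta/2$, and that $\mathrm{est}(B(o,r/2))\ge k-\Delta/2$ for a given dense $o$. For the latter, it suffices to look at $k$ objects of the ball. By Formula 2, each of these at most $n+1$ events fails with probability at most $e^{-\rho\Delta^2/(8k)}\le n^{-2}$.

If all of them hold, every outlier is retained by Lemma 1, and no dense object is retained. □

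### 4.2 Low-dimensional Data

A metric has *doubling constant* $\lambda$ if every ball can be covered by $\lambda$ balls of half the radius. For the plane, $\lambda=O(1)$.

The idea is to divide the work between the scans. Few objects of low density can lie near a crowded region, so the first scan can retain all of them. Any other outlier has small surroundings, which the second scan can store entirely.

THEOREM 3. *In a metric space with doubling constant $\lambda$, if $k\le z\le n$, two scans find all outliers with probability $1-O(1/n)$ while holding $O((n/k+\lambda^2\sqrt{nz})\log n)$ objects.*

PROOF. Let $s=\lceil16(n/k)\ln n\rceil$ and $L=\lambda^2k\sqrt{n/z}\ge k$. Call an object $o$ *light* if $\mathrm{est}(B(o,r/2))\le2k$. Call a centroid $o'$ *crowded* if $\mathrm{est}(B(o',3r/2))>2L$. The algorithm is as follows.

1. In the first scan, compute $|B(o',r/2)|$ for every centroid $o'$. Retain each light object that has either no centroid or a crowded centroid within $r/2$.
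2. Mark every centroid that is sparse and not crowded.
3. In the second scan, count the neighbors of the retained objects exactly. Also store all objects within $3r/2$ of a marked centroid.
4. Decide the retained objects from their counts. Decide each object within $r/2$ of a marked centroid from the stored objects, which include all its neighbors.

Consider the balls of radii $r/2$ and $3r/2$ around all objects, and the set of sparse objects. By Formula 2, with probability $1-O(1/n)$, each of these sets $A$ satisfies

$$\mathrm{est}(A)\le2\max\{|A|,k\},\qquad\text{and}\qquad\mathrm{est}(A)\ge|A|/2\ \text{ if }|A|\ge k.$$

Assume that this holds.

*Correctness.* An outlier is sparse, hence light. If it is not retained, it has a centroid within $r/2$ that is not crowded. That centroid is sparse by Lemma 1, so it is marked. Thus every outlier is decided in step 4, and all decisions there are exact.

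*Retained objects.* An object with no centroid within $r/2$ is sparse, so there are at most $z$ of them. Every other retained object $o$ has $|B(o,2r)|>L$. Among the latter, choose a maximal subset with mutual distances above $4r$. It has at most $n/L$ members, and their balls of radius $4r$ contain all the others.

Cover each of these balls by $\lambda^4$ balls of radius $r/4$. A small ball containing a light object $o$ has all its objects in $B(o,r/2)$, so it has at most $4k$ objects. Hence at most $z+4\lambda^4kn/L=O(\lambda^2\sqrt{nz})$ objects are retained.

*Stored objects.* At most $2\rho z$ centroids are marked, and each has at most $4L$ objects within $3r/2$. The total is $8\rho zL=O(\lambda^2\sqrt{nz}\log n)$. □

## 5. LOWER BOUNDS IN EUCLIDEAN SPACE

We now show that the terms $nk/(k-z)^2$ and $\sqrt{nz}$ are unavoidable. Hiding a cluster that lacks $\Delta$ objects is harder than hiding one that lacks a single object: its deficit becomes visible after roughly a $k/\Delta^2$ fraction of the file. We therefore place the whole dilemma of Section 3 inside that fraction.

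### 5.1 Clusters and Hubs

Let $\gamma=1/100$, and let $\Delta$ be an integer with $\sqrt k\le\Delta\le\gamma^4k$. Set

$$q=\gamma^2k/\Delta^2,\qquad t=\lceil1/(\gamma^2q)\rceil.$$

Then $q\le\gamma^2$, $t\le\Delta$, and $kq\ge\gamma^{-6}$.

A *configuration* has $g$ groups of $h$ clusters each. A cluster consists of sites $P_1,\dots,P_J$ and is attached to a *hub* with sites $Q_0,Q_1,\dots,Q_J,Q'_1,\dots,Q'_J$. Clusters of different groups have different hubs. We require two properties:

- Every cluster and every hub has diameter at most $r/2$.
- The distances from $P_j$ to the sites $Q_0$ and $Q_j$ of its hub lie in $(r/2,r]$. All other sites outside its cluster are farther than $r$ from $P_j$.

To realize this, take $r=5$ and the planar unit vectors

$$u_j=\Big(\frac{1-x_j^2}{1+x_j^2},\ \frac{2x_j}{1+x_j^2}\Big),\qquad x_j=\frac{j}{100J}.$$

They are distinct and within $0.02$ of one another. Put $P_j=u_j$, $Q_j=Du_j$, $Q'_j=(D+\frac12)u_j$, and $Q_0=(D-\frac12)u_1$. We use two versions.

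**One hub per cluster, in the plane.** Take $D=6$. Then $|P_i-Q_j|^2=37-12\langle u_i,u_j\rangle$, which equals 25 for $i=j$ and is larger otherwise. Also $4.5\le|P_i-Q_0|\le4.52$ and $|P_i-Q'_j|\ge5.5$. Place the copies of this pair far apart.

**One hub for all clusters, in dimension $O(\log n)$.** Take $D=4$ and append $m$ coordinates, which are zero for the hub. For each cluster, they form a vector in $\{\pm4/\sqrt m\}^m$, and any two of these vectors differ in at least $0.4m$ places. By the Gilbert–Varshamov bound, a perfect square $m=O(\log n)$ suffices for $n$ clusters.

Distinct clusters are then at squared distance at least $25.6$. Moreover $|P_i-Q_j|^2=33-8\langle u_i,u_j\rangle$, again with value 25 exactly when $i=j$. Finally, $16\le|P_i-Q_0|^2<25<|P_i-Q'_j|^2$.

In both versions the diameters are below $2.5$, and each site has an $O(\log n)$-bit description.

**The random dataset.** In each group, a uniformly chosen cluster is *short* and receives $k-\Delta$ objects. The other clusters receive $k$. Each of these objects is placed at $P_j$ for an independent uniform $j$, called its *pointer*.

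Each hub has independent fair bits $a_1,\dots,a_J$. It receives $t-1+a_j$ objects at $Q_j$, $t-a_j$ objects at $Q'_j$, and $\Delta-t$ objects at $Q_0$. The remaining objects are put at one remote point. Our parameters will give each hub, and the remote point, at least $k$ objects.

Only the $g(k-\Delta)$ objects of short clusters are sparse. Such an object with pointer $j$ has

$$(k-\Delta)+(\Delta-t)+(t-1+a_j)=k-1+a_j$$

neighbors. It is an outlier exactly when the bit $a_j$ of its hub is zero.

### 5.2 The Memory Requirement

We need one estimate for binomial distributions:

$$\mathrm{TV}\big(\mathrm{Bin}(m-1,x),\mathrm{Bin}(m,x)\big)\le\frac12\sqrt{\frac{x}{m(1-x)}}.\tag{5}$$

Indeed, the likelihood ratio at $i$ is $(m-i)/(m(1-x))$, which has mean 1 and variance $x/(m(1-x))$ under $\mathrm{Bin}(m,x)$.

LEMMA 7. *If $J\ge200$, a two-scan algorithm that errs with probability at most $1/3$ on this random dataset has $S=\Omega(g\cdot\min\{hkq,J\})$.*

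PROOF. Assign IDs at random, and fix the ID at each position and the algorithm's coins so that the error is still at most $1/3$. Generate the order from independent uniform arrival times in $[0,1]$. Let $F_1,F_2,F_3$ correspond to $[0,q)$, $[q,2q)$, $[2q,1]$.

Let $\Pi$ record:

- the sites and times of the hub objects outside $F_1$, and the times of the remote objects;
- the clusters and times of the cluster objects in $F_1$ and $F_2$, and the pointers of those in $F_1$.

Let $X$ consist of the hub bits and the hub objects in $F_1$. Let $Y$ be the pointers in $F_2$. Let $Z$ consist of the identities of the short clusters and the cluster objects in $F_3$. Given $\Pi$, the variables $X,Y,Z$ are independent, $Y$ is uniform, the hub bits are independent, and the lengths of the three parts are known. Define $M_1,M_2,M_3$ as in Section 3.2.

*Step 1: $\Pi$ reveals little.* It bears on a bit $a_j$ only through the numbers of objects at $Q_j$ and $Q'_j$ outside $F_1$. Their laws are $\mathrm{Bin}(t,1-q)$ and $\mathrm{Bin}(t-1,1-q)$, in an order determined by $a_j$. By Formula 5, the two cases have TV at most $1/\sqrt{tq}\le\gamma$. So the best guess of $a_j$ from $\Pi$ succeeds with probability at most $(1+\gamma)/2$.

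Let $C_i$ be the short cluster of group $i$. Its number of objects in $F_1\cup F_2$ has law $\mathrm{Bin}(k-\Delta,2q)$ instead of $\mathrm{Bin}(k,2q)$. Applying Formula 5 $\Delta$ times bounds the TV between these laws by $\Delta\sqrt{2q/k}=\sqrt2\gamma$. Thus $(C_i,\Pi)$ is within $\sqrt2\gamma$ of a product law with a uniform first factor. By the triangle inequality, it is within $3\gamma$ of the law of $\Pi$ paired with an independent uniform cluster of group $i$.

*Step 2: the pointer of a target is nearly uniform.* For a cluster object $\tau$ in $F_2$, let $e_\tau$ be the expectation, given $\Pi$, of the TV between the uniform law and the law of $Y_\tau$ given $(\Pi,M_1,M_2)$. For each value of $\Pi$, we have $I(Y;M_1,M_2)\le S$. Superadditivity and Pinsker's inequality give $\sum_\tau e_\tau^2\le S/2$.

For a cluster $C$ with at least $kq/4$ objects in $F_2$, let $f(C)$ be the average of $e_\tau$ over those objects. For any other cluster, let $f(C)=1$. By Chebyshev's inequality, a cluster is of the second kind with probability at most $8/(kq)\le\gamma$.

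Choose a uniform group $i$. Let the *target* $\tau$ be a uniform object of $C_i$ in $F_2$, if there is one. By Step 1, replacing $C_i$ by an independent uniform cluster changes $\mathbb Ef(C_i)$ by at most $3\gamma$. After this replacement, each $e_\tau$ has weight at most $4/(ghkq)$, and the weights sum to at most 1. The Cauchy–Schwarz inequality yields

$$\mathbb Ef(C_i)\le4\gamma+\sqrt{2S/(ghkq)}.\tag{6}$$

*Step 3: a uniform bit is hard to guess.* Let $\beta$ tell whether the target is reported during $F_1$, with $\beta=0$ if there is no target. Put $M=(M_1,M_2,M_3)$ and $V=(\Pi,Z,i,\tau,M,\beta)$. Let $G(V,j)$ be the larger of the two probabilities, given $V$, of the values of the bit $a_j$ in the hub of $C_i$.

Fix $(\Pi,Z)$. The hubs of $C_1,\dots,C_g$ are distinct, and $M$ does not depend on $(i,\tau)$. On average over $i$, therefore, $M$ carries at most $3S/g$ bits of information about the bits of the hub of $C_i$. The bit $\beta$ adds at most one. For an independent uniform $j$, superadditivity, Pinsker's inequality, and Step 1 give

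$$\mathbb E\,G(V,j)\le\frac{1+\gamma}2+\sqrt{\frac{3S/g+1}{2J}}.\tag{7}$$

*Step 4: conclusion.* The proof of Lemma 5 applies given $\Pi$, with $(Z,i,\tau)$ in place of $Z$. Given $V$, the variables $X$ and $Y$ are independent, and $Y$ has its law given $(\Pi,M_1,M_2)$. Whether the target is reported is a function of $(V,Y)$.

Classifying the target means guessing the bit $a_{Y_\tau}$. Given $(V,Y)$, this succeeds with probability at most $G(V,Y_\tau)$. Replacing $Y_\tau$ by a uniform $j$, and counting a missing target as a success, costs at most $\mathbb Ef(C_i)$. Formulas 6 and 7 now give

$$\frac23\le\frac12+4.5\gamma+\sqrt{\frac{2S}{ghkq}}+\sqrt{\frac{3S}{2gJ}}+\sqrt{\frac1{2J}}.$$

Since $J\ge200$, the two terms involving $S$ sum to at least $0.07$. □

THEOREM 4. *There are constants $c,k_0>0$ such that the following holds for $k_0\le k\le cn$. Consider two-scan algorithms that err with probability at most $1/3$ on every dataset with at most $z$ sparse objects, where points have $O(\log n)$-bit descriptions.*

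*(a) If $z\ge(1-c)k$, then Euclidean space of dimension $O(\log n)$ requires $\Omega(nk/\Delta^2)$ bits, where $\Delta=\max\{k-z,\lceil\sqrt k\rceil\}$. In particular, it requires $\Omega(n)$ bits when $z\ge k-\sqrt k$.*

*(b) If $k\le z\le n$, then the Euclidean plane requires $\Omega(\sqrt{nz})$ bits.*

PROOF. Choose $c$ small and $k_0$ large, so that $\Delta\le\gamma^4k$ and $J\ge200$ below.

(a) Use one hub, with $g=1$, $h=\lfloor n/(4k)\rfloor$, and $J=\lfloor n/(8t)\rfloor$. The hub has at least $Jt\ge k$ objects. The clusters and the hub together have at most $n/2+k$, leaving at least $k$ remote objects. There are $k-\Delta\le z$ sparse objects. Both $hkq$ and $J$ are $\Omega(nq)$, so Lemma 7 gives the claim.

(b) Take $\Delta=\lceil\sqrt k\rceil$, so that $q=\Theta(1)$ and $t=\Theta(1)$. We may assume $z\le n/(8t)$: lowering $z$ to this value loses only a constant factor, and keeps $z\ge k$ when $c$ is small. Use one hub per cluster, with

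$$g=\lfloor z/k\rfloor,\qquad h=\big\lfloor\sqrt{n/(8tgk)}\big\rfloor\ge1,\qquad J=hk.$$

Each hub has at least $k$ objects, and a cluster with its hub has at most $4thk$. The total is at most $4tgh^2k\le n/2$. At most $gk\le z$ objects are sparse. Lemma 7 gives $S=\Omega(ghk)=\Omega(\sqrt{nz})$. □

If $\sqrt k\le k-z\le\min\{ck,\sqrt n\}$, then $z\le nk/(k-z)^2$, so Theorems 2 and 4(a) match. If $z\ge k\ge n^{1/3}$, then $n/k\le\sqrt{nz}$, so Theorems 3 and 4(b) match. In both cases the remaining gap, measured in bits, is $O(\log^2n)$.

## 6. RELATED WORK

The closest work is that of Tao, Xiao, and Zhou [14]. The random-order model, the centroids, the radius $r/2$, and Lemma 1 all come from there. Knorr and Ng [10] introduced the problem and its block nested loop, of which Lemma 2 is a rescheduling. Bay and Schwabacher [3] showed the benefit of random order for CPU time.

DOLPHIN, by Angiulli and Fassetti [2], and the discord algorithm of Yankov, Keogh, and Rebbapragada [15] both collect candidates in one scan and verify them in a second. Their memory depends on the data. Theorem 1 applies to DOLPHIN and to any refinement of it; discords correspond to $k=2$, outside the theorem's range. Amagata, Onizuka, and Hara [1] accelerate the in-memory problem with proximity graphs. We are not aware of an earlier lower bound separating two scans from three for distance-based outliers.

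Liu and Zhang [11] study other statistics of a similarity graph whose nodes arrive in a stream. They separate high-degree from low-degree nodes by a sample, as our algorithms also do. They estimate the diversity index in three passes and degree moments in two. Their lower bounds are for one pass or for any constant number of passes, and do not distinguish two from three.

Our proofs build on established methods of communication complexity. That an early message says little about a coordinate selected later is the principle of round elimination [12, 13]. Lemma 3 is a sparse version of the random two-source construction of Chor and Goldreich [6], including their reduction to uniform distributions on sets. Lemma 6 is a corruption argument in the sense of Yao [16]. Multi-pass lower bounds for random order were developed in [4, 5, 8], and we follow them in cutting the stream into parts and revealing much of its arrangement. The new ingredients are the short cluster that stays unrecognizable under random order, the accounting that yields the exact constant, and the cluster-and-hub construction with its matching algorithms.

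## 7. CONCLUSIONS AND FUTURE WORK

The three-scan guarantee of [14] uses the fewest scans possible. In a general metric space, the density condition that reduces three-scan memory to about $\sqrt n$ objects can leave two scans asymptotically no better than a nested loop. Two scans regain the three-scan bound, up to logarithmic factors, when $z$ is a constant factor below $k$. For $z\ge k\ge n^{1/3}$ in the plane, with $k$ a small fraction of $n$, they need about $\sqrt{nz}$ objects.

Three questions remain. Theorem 1 gives the exact constant only for error below a small $\delta(\varepsilon)$, and we do not know the constant for error $1/3$. The planar complexity for $z$ slightly below $k$ is also undetermined, since Theorems 2 and 3 may admit a stronger combination. Finally, our bounds concern repeated forward scans of one file, and it would be interesting to extend them to algorithms that may choose which pages to read.

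## REFERENCES

[1] D. Amagata, M. Onizuka, and T. Hara. Fast and exact outlier detection in metric spaces: A proximity graph-based approach. In *SIGMOD*, pages 36–48, 2021.

[2] F. Angiulli and F. Fassetti. DOLPHIN: An efficient algorithm for mining distance-based outliers in very large datasets. *ACM TKDD*, 3(1), 2009.

[3] S. D. Bay and M. Schwabacher. Mining distance-based outliers in near linear time with randomization and a simple pruning rule. In *SIGKDD*, pages 29–38, 2003.

[4] A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. In *STOC*, 2008.

[5] A. Chakrabarti, T. S. Jayram, and M. Pătraşcu. Tight lower bounds for selection in randomly ordered streams. In *SODA*, pages 720–729, 2008.

[6] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 17(2), 1988.

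[7] T. M. Cover and J. A. Thomas. *Elements of Information Theory, 2nd Edition*. Wiley, 2006.

[8] S. Guha and A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM J. Comput.*, 38(5), 2009.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301), 1963.

[10] E. M. Knorr and R. T. Ng. Algorithms for mining distance-based outliers in large datasets. In *VLDB*, pages 392–403, 1998.

[11] K. Liu and Q. Zhang. Statistics of similarity graphs in node-arrival streams. arXiv:2609.04505, 2026.

[12] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 57(1), 1998.

[13] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22(1), 1993.

[14] Y. Tao, X. Xiao, and S. Zhou. Mining distance-based outliers from large databases in any metric space. In *SIGKDD*, 2006.

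[15] D. Yankov, E. Keogh, and U. Rebbapragada. Disk aware discord discovery: Finding unusual time series in terabyte sized datasets. *Knowledge and Information Systems*, 17(2), 2008.

[16] A. C. Yao. Lower bounds by probabilistic arguments. In *FOCS*, 1983.
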